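# Near-Optimal Combinatorial Pure Exploration with Full-Bandit Feedback in Polynomial Time: Matroids, Bipartite Matchings and Paths

Claude

*Autonomous unpublished manuscript*

## Abstract

We study combinatorial pure exploration with full-bandit feedback (CPE-BL), in which a learner must find the best action in an exponentially large set $\mathcal X\subseteq\{0,1\}^d$ from noisy observations of total rewards. The instance-wise lower bound is of order $\rho^*\log(1/\delta)$, where $\rho^*$ is the value of an experimental design problem. The algorithms known to approach it on all instances enumerate $\mathcal X$, and whether polynomial time suffices has been open. We show that it does, up to polylogarithmic factors, for the bases of any matroid and for any family of unit-capacity flows, including bipartite matchings and $s$-$t$ paths in acyclic graphs. For matroids, the leading term of our sample complexity is $\tilde O(\rho^*\log(1/\delta))$ on every instance and at every confidence level. For flows it is $\tilde O(\gamma^*+\rho^*\log(1/\delta))$, where $\gamma^*$ is the Gaussian-width term of the exponential-time algorithm Peace. The main ingredients are polylogarithmic approximation algorithms for the underlying design problems.

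## 1 Introduction

In combinatorial pure exploration, a learner looks for the best spanning tree, assignment or route when the weights of the $d$ base arms are unknown (Chen et al. 2014). Under full-bandit feedback, a pull reveals only the noisy total weight of the chosen action (Kuroki et al. 2020).

As a statistical problem, CPE-BL is best arm identification in linear bandits. Its high-confidence complexity is governed by a quantity $\rho^*$ (Soare, Lazaric, and Munos 2014; Fiez et al. 2019). The difficulty is computational. The program defining $\rho^*$ has one variable and one constraint for each action. Finding a useful variable or a violated constraint means maximizing a convex quadratic function over $\mathcal X$, which is NP-hard in general.

Du, Kuroki, and Chen (2021) gave a polynomial-time adaptive algorithm, PolyALBA, which is nearly optimal on a particular family of instances. They left open the design of efficient algorithms that are optimal instance by instance. We answer this question, up to polylogarithmic factors, for the three standard structures: matroids, bipartite matchings and paths.

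| Algorithm | Sample complexity | Case | Time |
|---|---|---|---|
| **PolyDesign (Thm. 1)** | $\tilde O(\rho^*\log\frac1\delta)$ | Matroid bases | Poly$(d)$ |
| **PolyDesign (Thm. 1)** | $\tilde O(\gamma^*+\rho^*\log\frac1\delta)$ | Flows | Poly$(d)$ |
| PolyALBA (Du et al. 2021) | $\tilde O\big((\sum_{i=2}^{\lfloor d/2\rfloor}\Delta_i^{-2}+d^2m\xi\,\Delta_{d+1}^{-2})\log\frac{\lvert\mathcal X\rvert}\delta\big)$ | General | Poly$(d)$ |
| RAGE (Fiez et al. 2019) | $\tilde O(\rho^*\log\frac{\lvert\mathcal X\rvert}\delta)$ | General | $\Omega(\lvert\mathcal X\rvert)$ |
| Peace (Katz-Samuels et al. 2020) | $\tilde O(\gamma^*+\rho^*\log\frac1\delta)$ | General | $\Omega(\lvert\mathcal X\rvert)$ |
| Lower bound (Fiez et al. 2019) | $\rho^*\log\frac1{2.4\delta}$ | General | – |

*Table 1: Leading terms, without rounding costs and logarithms of gaps. In the PolyALBA row, $\Delta_i$ is the gap of the $i$-th best action, $m$ is the largest action size, and $\xi$ is the inverse of the least eigenvalue of a Gram matrix.*

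Our contributions are the following.

(a) We give a polynomial-time algorithm with the guarantees in Table 1 (Section 3).

(b) For flows, we show that the design problem is equivalent, up to polylogarithmic factors, to a convex program on arc lengths (Section 4).

(c) For matroids, we show that a necessary condition on cuts is also sufficient, and we construct the design from linear programs (Section 5).

### 1.1 State-of-the-art Related Work

For CPE-BL, the closest work is Du, Kuroki, and Chen (2021). Kuroki et al. (2020) gave static algorithms, and Rejwan and Mansour (2020) treated the top-$k$ case. None of these results is within polylogarithmic factors of $\rho^*$ on all instances. Kuroki, Honda, and Sugiyama (2020) survey the area.

Efficient near-optimal algorithms are known when base arms are observed individually (Chen et al. 2017; Katz-Samuels et al. 2020) and under semi-bandit feedback (Wagenmaker, Katz-Samuels, and Jamieson 2021; Tzeng et al. 2023). There the information matrix is diagonal, so a design is described by its marginals. Under full-bandit feedback the correlations matter too.

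We borrow several ideas:

- The epoch structure follows Katz-Samuels et al. (2020).
- Compressing long paths into shortcuts was used by Maiti et al. (2025) for minimax regret in acyclic graphs.
- The cycle covers of Section 4 are the linear relaxation of subset feedback edge set (Even et al. 2000).
- Eliminating vertices in random order comes from Laplacian solvers (Kyng and Sachdeva 2016; Cohen et al. 2018).
- Section 5 uses an argument of Razborov (1992), together with standard uncrossing and sampling arguments for submodular functions (see Feige, Mirrokni, and Vondrák 2011).

## 2 Problem Statements

**CPE-BL.** Let $E$ be a set of $d\ge3$ base arms, let $\mathcal X\subseteq\{0,1\}^E$ contain at least two actions, and let $\theta\in\mathbb R^E$ be unknown. Pulling $x$ returns $\theta\cdot x$ plus independent $N(0,1)$ noise, as in the model of the lower bound. The best action $x^*$ is unique. Write $\Delta_x=\theta\cdot(x^*-x)$ and $\Delta_{\min}=\min_{x\ne x^*}\Delta_x$. Given $\delta\in(0,1/4]$, the learner must return $x^*$ with probability at least $1-\delta$.

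**Action sets.** A *matroid family* is the set of bases of a matroid, given by an independence oracle. A *flow family* is the set of 0/1 flows with prescribed vertex imbalances $b$ in a loopless digraph with arc set $E$.

Paths in acyclic graphs and bipartite perfect matchings are flow families. All matchings of a bipartite graph, or those of a fixed size, become a flow family after adding one arc per vertex. The new coordinates are linear in the old ones, so the complexity measures below do not change.

**Notations.** We write $f\lesssim g$ or $f=\tilde O(g)$ if $f\le Cg\log^Cd$ for an absolute constant $C$. Sets are identified with their indicator vectors, and $y(A)=\sum_{e\in A}y_e$.

For a finitely supported measure $\mu$ on $\mathbb R^E$, let $M(\mu)=\sum_y\mu(y)yy^\top$ and
$$\|t\|_\mu^2=\sup_a\big(2a\cdot t-a^\top M(\mu)a\big)=\min\Big\{\sum_y\frac{f_y^2}{\mu(y)}:\ t=\sum_yf_y\,y\Big\}.$$
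This equals $t^\top M(\mu)^{+}t$ on the range of $M(\mu)$ and is infinite elsewhere. With $g_\mu\sim N(0,M(\mu)^+)$, put
$$R(\mu,Y)=\max_{y\in Y}\|y\|_\mu,\qquad W(\mu,Y)=\mathbb E\max_{y\in Y}|y\cdot g_\mu|.$$
Gaussian widths are taken to be infinite when the corresponding norms are. The complexity measures are
$$\rho^*=\inf_{\lambda}\max_{x\ne x^*}\frac{\|x^*-x\|_\lambda^2}{\Delta_x^2},\qquad \gamma^*=\inf_\lambda\Big(\mathbb E\max_{x\neq x^*}\frac{(x^*-x)\cdot g_\lambda}{\Delta_x}\Big)^2,$$
where $\lambda$ ranges over distributions on $\mathcal X$.

Let $P=\operatorname{conv}\mathcal X$ and $\mathcal S=P-P$. A *design* is a finitely supported measure on $\mathcal S$, and its *cost* is its total mass. Arithmetic operations take unit time, and convex programs are solved by the ellipsoid method. Appendix A states the results that we quote.

## 3 A Near-Optimal Algorithm for CPE-BL

### 3.1 Algorithm Procedure

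**Targets.** Let $\hat\theta$ be the current estimate, $\hat x$ an action maximizing it, and $\hat\Delta_x=\hat\theta\cdot(\hat x-x)$. For a flow family, the targets at scale $s$ are
$$Y(s)=\{x-\hat x:\ \hat\Delta_x\le s\}.$$

For a matroid with weights $w$, take an optimal base $B$. Join $e\in B$ to $f\notin B$ whenever $B-e+f$ is a base, and call $w_e-w_f$ the *gap* of this *exchange*. Let $U_w(u,v)\in[0,\infty]$ be the least $s$ for which exchanges of gap at most $s$ connect $u$ to $v$. The targets are
$$Y(s)=\{\mathbf 1_u-\mathbf 1_v:\ U_{\hat\theta}(u,v)\le s\}.$$

**Playing a design.** Any $y\in\mathcal S$ can be written efficiently as $\mathbb Ex-\mathbb Ex'$ for random actions $x,x'$. Then $yy^\top\preceq2\mathbb Exx^\top+2\mathbb Ex'x'^\top$. So a design $\mu$ yields weights on $\mathcal X$ of four times its cost whose matrix dominates $M(\mu)$.

**Algorithm 1: PolyDesign.** Here $C$ is a large constant and $\delta_k=\delta/(Cdk^2)$.

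1. Pull each element of a barycentric spanner (Proposition 4) once. Let $\hat\theta$ be a least-squares estimate, and set $\varepsilon=32d\sqrt{2\log(4d/\delta)}$.
2. For epochs $k=1,2,\dots$:
   1. If $\hat\Delta_x>\varepsilon$ for all $x\ne\hat x$, return $\hat x$.
   2. Consider the scales $s=\varepsilon,2\varepsilon,4\varepsilon,\dots,s_{\max}$, where $s_{\max}$ is the first one that is at least $d^2\varepsilon$. For each, use Section 4 or 5 to compute a design $\mu_s$ of cost at most 1 and numbers $\hat R_s\ge R(\mu_s,Y(s))$ and $\hat W_s\ge W(\mu_s,Y(s))$.
   3. Convert $\sum_sCs^{-2}\big(\hat W_s^2+\hat R_s^2\log(1/\delta_k)\big)\mu_s$ into weights on $\mathcal X$. Add weight $Cs_{\max}^{-2}(d^2+d\log(1/\delta_k))$ to each spanner element.
   4. Reduce the support to $O(d)$ actions (Proposition 2 with $\eta=1/2$), round the weights up, and pull accordingly.
   5. Let $\hat\theta$ be a least-squares estimate from this epoch's pulls, and halve $\varepsilon$.

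### 3.2 Theoretical Analysis

**Theorem 1.** *Let $K=\log_2\big(2+d\log(1/\delta)/\Delta_{\min}\big)$. With probability at least $1-\delta$, PolyDesign returns $x^*$ after $O(K)$ epochs, and its number of pulls is at most*
$$\tilde O\big(\rho^*\log(K/\delta)\big)+O(dK)\qquad\text{for a matroid family},$$
$$\tilde O\big(\gamma^*+\rho^*\log(K/\delta)\big)+O(dK)\qquad\text{for a flow family}.$$
*Apart from the pulls, epoch $k$ takes expected time polynomial in $d$, $k$, $\log(1/\delta)$ and the encoding length of the observations.*

The proof is in Appendix B.

**Discussion on the optimality.** Every $\delta$-correct algorithm needs $\rho^*\log(1/(2.4\delta))$ pulls in expectation (Fiez et al. 2019). For matroids, Theorem 1 matches this on every instance, up to polylogarithmic factors, the iterated logarithm $\log K$ and the additive rounding cost.

For flows the same holds once $\log(1/\delta)\ge\gamma^*/\rho^*$, and this ratio is always $O(\log|\mathcal X|)$. For larger $\delta$ we match the guarantee of Peace. We do not claim that $\gamma^*$ is necessary for adaptive algorithms. As with RAGE and Peace, our bound holds with high probability.

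The gain over earlier efficient guarantees is polynomial. Suppose that an action chooses one arm from each of $d/2$ pairs, and that all gaps within pairs equal $\Delta$. Then $\rho^*=O(\Delta^{-2})$, whereas the bound for PolyALBA is $\Omega(d(d+\log(1/\delta))\Delta^{-2})$.

## 4 Designs for Flow Families

Reverse the arcs used by $\hat x$ and change the signs of those coordinates. Then $\mathcal X-\hat x$ becomes the set of 0/1 circulations, and $P-\hat x$ becomes the set $\mathcal C$ of circulations in $[0,1]^E$. Since $\hat x$ is optimal for $\hat\theta$, vertex potentials give arc costs $c\ge0$ with $c\cdot(x-\hat x)=\hat\Delta_x$. Thus $Y(s)$ consists of the 0/1 circulations of cost at most $s$.

Below, *paths* and *dicycles* are simple and directed. A *cycle* ignores directions and is viewed as a circulation with entries in $\{0,\pm1\}$. For $F\subseteq H\subseteq E$, an *$F$-cover* is a length function $\ell\ge0$ on $H$ under which every cycle of $H$ that meets $F$ has length at least 1.

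**Lemma 1.** *Let $\ell$ be an $F$-cover. Partition the vertices into parts of diameter at most $1/4$ in the undirected $\ell$-distance of $H$. Let $H'$ consist of the arcs of $H$ of length at most $1/4$ that lie inside parts. Then no cycle of $H'$ meets $F$.*

Call the connected components of $H'\setminus F$ *cells*. By Lemma 1, the arcs of $F\cap H'$ form a *forest* on the cells. Root each tree. At each cell, call one arc to a child with largest subtree *heavy*, and call the remaining forest arcs *light*. A cell meets at most two heavy arcs, and the forest route between any two cells has $O(\log d)$ light arcs.

### 4.1 Algorithm Procedure

**Step 1: localization.** Consider the round-trip distance $\mathrm{dist}_c(u,v)+\mathrm{dist}_c(v,u)$. Proposition 3 gives $O(\log d)$ partitions into parts of diameter at most $D=C_0s\log d$, such that every ball of radius $s$ lies in a part of one of them. For each partition, let $H$ be the set of arcs of cost at most $s$ inside parts. Put
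$$\mathcal K_H=\{q\in\mathcal C:\ \operatorname{supp}q\subseteq H,\ c\cdot q\le s\}.$$
Steps 2–4 are run for each nonempty $H$ and each $\alpha\in\{1,\frac12\}$.

**Step 2: a convex program.** Solve the following within a factor 2, over $p\in\mathcal C$ and arc lengths $\beta\ge0$ on $H$:
$$\begin{aligned}\text{minimize}\quad&V=\max_{q\in\mathcal K_H}\beta\cdot q\\ \text{subject to}\quad&\textstyle\sum_{e'\in C}\beta_{e'}\ge p_e^{-\alpha}&&\text{for every cycle $C$ of $H$ and every }e\in C,\\&p_e\ge1/(2d)&&\text{for every }e\in H.\end{aligned}\tag{1}$$
Separation needs only shortest paths and a linear program. Denote the value found by $V_{H,\alpha}$. Note that $p$ may use arcs outside $H$, and hence actions that are far from optimal.

**Step 3: segments.** Let $\Lambda=C\log^2d$ and $F_j=\{e\in H:p_e^{-\alpha}\ge\Lambda^j\}$. Then $F_0=H$, only $O(\log d)$ of these sets are nonempty, and $\beta/\Lambda^j$ is an $F_j$-cover.

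For $e,e'\in F_j$, their *$j$-connector* is the $\beta$-shortest path in $H\setminus F_j$ from the head of $e$ to the tail of $e'$, if one exists. It may be empty. Ties are broken by one fixed infinitesimal perturbation of $\beta$.

For each $j$, apply Proposition 3 to the lengths $\beta/\Lambda^j$ with diameter $1/4$. By Lemma 1 this gives $O(\log d)$ forests. In a forest, call $(e,e')$ a *joint* if both arcs are heavy, $e$ enters a cell, $e'$ leaves that cell, and their $j$-connector lies in the cell.

Chaining forest arcs through the connectors of joints gives arc-disjoint paths, called *tracks*. Every single arc of $H$ also counts as a track. The *segments* are the dyadic intervals of all tracks, and segment $\sigma$ gets weight $\nu(\sigma)=\min_{e\in\sigma}p_e$. Each arc lies in $\tilde O(1)$ segments, so $\sum_\sigma\nu(\sigma)\sigma\lesssim p$ entrywise.

**Step 4: realization.** Turn $\nu$ into a design by Lemma 5 below. The output is the average of these designs over $H$ and $\alpha$.

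### 4.2 Theoretical Analysis

**Theorem 2.** *In expected polynomial time, the procedure returns a design $\mu$ of cost at most 1 and numbers $\hat R\ge R(\mu,Y(s))$ and $\hat W\ge W(\mu,Y(s))$. For every distribution $\lambda$ on $\mathcal X-\hat x$,*
$$\hat R\lesssim R(\lambda,Y(3D)),\qquad\hat W\lesssim W(\lambda,Y(3D)).$$

The first two lemmas show that (1) gives a lower bound for all designs. Let $h(F)$ be the largest size of a set $S\subseteq F$ on which $Y(3D)$ realizes all $2^{|S|}$ patterns.

**Lemma 2.** *Every nonempty $F\subseteq H$ has an $F$-cover $\ell$ with $\ell\cdot q\lesssim h(F)$ for all $q\in\mathcal K_H$.*

**Lemma 3.** *For every distribution $\lambda$ on $\mathcal X-\hat x$, we have $V_{H,1}\lesssim R(\lambda,Y(3D))^2$ and $V_{H,1/2}\lesssim W(\lambda,Y(3D))$.*

The next two show that the value of (1) can be attained.

**Lemma 4.** *Every 0/1 circulation $y$ on $H$ is a combination $\sum_\sigma f_\sigma\sigma$ of segments with $|f_\sigma|\lesssim1$ and $\sum_\sigma|f_\sigma|\,\nu(\sigma)^{-\alpha}\lesssim\beta\cdot y$.*

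**Lemma 5.** *Let $\nu$ be a measure on polynomially many paths with $\sum_\sigma\nu(\sigma)\sigma\lesssim p$ for a given $p\in\mathcal C$. In expected polynomial time one can find a design $\mu$ of cost at most 1 with $\|y\|_\mu\lesssim\|y\|_\nu$ for every real circulation $y$.*

The proofs are in Appendix C.

## 5 Designs for Matroid Families

Let $\kappa(A)=\mathrm{rk}(A)+\mathrm{rk}(E\setminus A)-\mathrm{rk}(E)$. This function is symmetric and submodular, takes integer values in $[0,d]$, and has $\kappa(\emptyset)=0$. By the greedy algorithm, the support function of $\mathcal S$ is
$$\psi(a)=\max_{y\in\mathcal S}a\cdot y=\int_{\mathbb R}\kappa(\{a>t\})\,dt.\tag2$$

A list of pairs of distinct elements is *$r$-connected*, for $r>0$, if some random $y\in\mathcal S$ satisfies
$$\mathbb E\,y(A)^2\ge r\quad\text{for every set $A$ that separates a listed pair.}\tag3$$
Every such $A$ has $\kappa(A)\ge1$. So (2) gives $\psi(a)\ge|a_u-a_v|$ for each listed pair, that is, $\mathbf 1_u-\mathbf 1_v\in\mathcal S$. Taking $y$ uniform over these vectors shows that we may always assume $r\ge d^{-2}$.

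### 5.1 Algorithm Procedure

**Two linear programs.** The subroutine takes ordered pairs $(u_j,v_j)$ indexed by a set $\mathcal R$ of size $n\le d^2$. Let $I=\lceil4\log_2d\rceil+3$. For each $i\in[I]$, draw $\mathrm{poly}(d,\log(1/\delta))$ independent uniform colorings of $\mathcal R$ with $2^i$ colors.

Let $\hat{\mathbb E}_i$ denote the average over a drawn coloring, one of its $2^i$ classes $J$, and a row $\chi$ of a Hadamard matrix with a distinct column for each index. Introduce a variable $y_{i,J,\chi}\in\mathcal S$ for each outcome. For a parameter $\Gamma$, define
$$t_j=\Gamma\sum_{i\in[I]}2^{i/2}\,\hat{\mathbb E}_i\big[\chi_j\mathbf 1\{j\in J\}\,y_{i,J,\chi}\big].$$
Giving each $y_{i,J,\chi}$ its probability times $\Gamma^2I$ defines a design of cost $\Gamma^2I^2$, under which every $t_j$ has norm at most 1.

Both programs maximize $\sum_jz_j$ over these variables and $z\in[0,1]^{\mathcal R}$.

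- **Direct** requires $t_j=z_j(\mathbf 1_{u_j}-\mathbf 1_{v_j})$.
- **Link** requires $t_j=\sum_{l\ne j}z_{jl}(\mathbf 1_{u_j}-\mathbf 1_{u_l})$, where $z_{jl}\ge0$ and $\sum_{l\neq j}z_{jl}=z_j$.

Try $\Gamma=1,2,4,\dots$ until one program has value at least $n/8$. Then $z_j\ge1/16$ for at least $n/16$ indices. After multiplying the design by 256, one of the following holds.

- **(a)** For at least $n/16$ indices, $\mathbf 1_{u_j}-\mathbf 1_{v_j}$ has norm at most 1.
- **(b)** For at least $n/16$ indices, $\mathbf 1_{u_j}-\sum_l\pi_j(l)\mathbf 1_{u_l}$ has norm at most 1 for a distribution $\pi_j$ on $\mathcal R\setminus\{j\}$.

In case (b), select each such index with probability $1/4$, and keep $j$ if $\pi_j$ puts mass at most $1/2$ on selected indices. At least $n/128$ indices are kept in expectation. Repeat until the kept set $\mathcal F$ has size at least $n/256$.

For $j\in\mathcal F$, substitute the relations (b) of $\mathcal F$ into one another repeatedly. Since $\pi_j(\mathcal F)\le1/2$, this writes $\mathbf 1_{u_j}$ as a convex combination of the $\mathbf 1_{u_l}$ with $l\notin\mathcal F$, plus a vector of norm at most 2. We say that $\mathcal F$ is *eliminated*.

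**Main loop.** Let $\eta=1/(2\log_2d)$. Give the listed pairs equal weights summing to 1, and perform the following *pass* until the list is empty. All designs produced are added together.

1. If the list has $m$ pairs, let $\mathcal R$ index their $2m$ orientations.
2. While $|\mathcal R|>\eta^2m/8$, call the subroutine. In case (a), delete the measured pairs from the list and end the pass. In case (b), remove $\mathcal F$ from $\mathcal R$.
3. Use the eliminations to replace each listed vector $\mathbf 1_u-\mathbf 1_v$ by a proxy in the span of $\{\mathbf 1_{u_l}:l\in\mathcal R\}$. Apply Proposition 2 to the weighted proxies. Keep the pairs with nonzero new weight, with their new weights.

When the list is empty, compute the norms of the original pairs. Repeat the main loop on the half with the larger norms, rounding down, until no pairs remain. Finally, scale the design so that the largest norm is 1.

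### 5.2 Theoretical Analysis

**Theorem 3.** *Given an $r$-connected list, with $r$ unknown, the procedure runs in expected time $\mathrm{poly}(d,\log(1/\delta))$. It returns a design with $\|\mathbf 1_u-\mathbf 1_v\|_\mu\le1$ for all listed pairs. With probability at least $1-\delta$, its cost is $\tilde O(\min\{1/r,d^2\})$.*

The key step is that the two programs cannot both fail.

**Lemma 6.** *If the pairs are $r$-connected, then with probability at least $1-\delta$ the subroutine stops with $\Gamma\lesssim r^{-1/2}$.*

The proofs are in Appendix D. Algorithm 1 uses Theorem 3 with confidence $\delta_k$ and rescales the design to cost 1. It computes $\hat R_s$ exactly and takes $\hat W_s=\hat R_s\sqrt{2\log(2d^2)}$.

## 6 Future Work

The powers of $\log d$ in our bounds are large, so the results concern tractability and do not yet give a practical method. It remains open whether a constant factor is attainable in polynomial time. Our proofs do not cover non-bipartite matchings or general matroid intersection. Partial linear feedback is another natural direction.

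## References

- Awerbuch, B.; and Kleinberg, R. 2004. Adaptive routing with end-to-end feedback. *STOC*.
- Bartal, Y. 1996. Probabilistic approximation of metric spaces and its algorithmic applications. *FOCS*.
- Batson, J.; Spielman, D.; and Srivastava, N. 2009. Twice-Ramanujan sparsifiers. *STOC*.
- Calinescu, G.; Karloff, H.; and Rabani, Y. 2001. Approximation algorithms for the 0-extension problem. *SODA*.
- Chen, L.; Gupta, A.; Li, J.; Qiao, M.; and Wang, R. 2017. Nearly optimal sampling algorithms for combinatorial pure exploration. *COLT*.
- Chen, S.; Lin, T.; King, I.; Lyu, M.; and Chen, W. 2014. Combinatorial pure exploration of multi-armed bandits. *NIPS*.
- Cohen, M.; Kelner, J.; Kyng, R.; Peebles, J.; Peng, R.; Rao, A.; and Sidford, A. 2018. Solving directed Laplacian systems in nearly-linear time through sparse LU factorizations. *FOCS*.
- Du, Y.; Kuroki, Y.; and Chen, W. 2021. Combinatorial pure exploration with full-bandit or partial linear feedback. *AAAI*.
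- Even, G.; Naor, J.; Schieber, B.; and Zosin, L. 2000. Approximating minimum subset feedback sets in undirected graphs with applications. *SIAM J. Discrete Math.*
- Feige, U.; Mirrokni, V.; and Vondrák, J. 2011. Maximizing non-monotone submodular functions. *SIAM J. Comput.*
- Fiez, T.; Jain, L.; Jamieson, K.; and Ratliff, L. 2019. Sequential experimental design for transductive linear bandits. *NeurIPS*.
- Katz-Samuels, J.; Jain, L.; Karnin, Z.; and Jamieson, K. 2020. An empirical process approach to the union bound. *NeurIPS*.
- Kuroki, Y.; Honda, J.; and Sugiyama, M. 2020. Combinatorial pure exploration with full-bandit feedback and beyond. arXiv:2012.15584.
- Kuroki, Y.; Xu, L.; Miyauchi, A.; Honda, J.; and Sugiyama, M. 2020. Polynomial-time algorithms for multiple-arm identification with full-bandit feedback. *Neural Computation*.
- Kyng, R.; and Sachdeva, S. 2016. Approximate Gaussian elimination for Laplacians. *FOCS*.
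- Maiti, A.; Fan, Z.; Jamieson, K.; Ratliff, L.; and Farina, G. 2025. Efficient near-optimal algorithm for online shortest paths in directed acyclic graphs with bandit feedback against adaptive adversaries. arXiv:2504.00461.
- Razborov, A. 1992. On submodular complexity measures. In *Boolean Function Complexity*.
- Rejwan, I.; and Mansour, Y. 2020. Top-$k$ combinatorial bandits with full-bandit feedback. *ALT*.
- Schrijver, A. 2003. *Combinatorial Optimization*. Springer.
- Soare, M.; Lazaric, A.; and Munos, R. 2014. Best-arm identification in linear bandits. *NIPS*.
- Tzeng, R.-C.; Wang, P.-A.; Proutiere, A.; and Lu, C.-J. 2023. Closing the computational-statistical gap in best arm identification for combinatorial semi-bandits. *NeurIPS*.
- Wagenmaker, A.; Katz-Samuels, J.; and Jamieson, K. 2021. Experimental design for regret minimization in linear bandits. *AISTATS*.

## Appendix A: Quoted Results

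**Proposition 1 (Gaussian comparison and concentration).** *If the increments of a finite centered Gaussian process have variances at most those of another, then its expected maximum is at most that of the other. Also, with probability at least $1-\delta$,*
$$\max_{y\in Y}|y\cdot g_\mu|\le W(\mu,Y)+R(\mu,Y)\sqrt{2\log(1/\delta)}.$$

In particular, $W(\mu,Y)$ does not increase when $M(\mu)$ increases.

**Proposition 2 (Batson, Spielman, and Srivastava 2009).** *Let $t_j$ be vectors in a $k$-dimensional space, with weights $c_j\ge0$, and let $0<\eta\le1/2$. In polynomial time one can find weights $c'_j\ge0$, at most $\lceil(k+1)/\eta^2\rceil$ of them nonzero, with*
$$\sum c_jt_jt_j^\top\preceq\sum c'_jt_jt_j^\top,\qquad\sum c'_j\le\Big(\frac{1+\eta}{1-\eta}\Big)^2\sum c_j.$$

This is their Theorem 3.1 applied, after a change of basis, to the vectors $\sqrt{c_j}(t_j,1)$.

**Proposition 3 (Bartal 1996; Calinescu, Karloff, and Rabani 2001).** *Given a pseudometric on $O(d)$ points and $D>0$, one can efficiently sample a partition into parts of diameter at most $D$ that splits any fixed ball of radius $t$ with probability $O(t\log d/D)$. Hence one can find $O(\log d)$ such partitions so that each ball of radius $D/(C_0\log d)$ is unsplit in one of them, where $C_0\ge1$ is a constant.*

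**Proposition 4 (Awerbuch and Kleinberg 2004).** *Polynomially many linear optimizations over $\mathcal X$ yield a basis of $\operatorname{span}\mathcal X$, consisting of actions, in which every action has coefficients in $[-2,2]$.*

We also use the Sauer–Shelah lemma and the following facts from Schrijver (2003).

- Flow polytopes with integer bounds are integral, and integer arc costs admit integer optimal potentials.
- A circulation with entries in $\{0,1,2\}$ is a sum of two 0/1 circulations.
- For bases $B,B'$, there is a bijection from $B\setminus B'$ to $B'\setminus B$ that consists of exchanges of $B$.

## Appendix B: Proof of Theorem 1

Let $z=\hat\theta-\theta$. Call $\hat\theta$ *$\varepsilon$-accurate* if
$$|z\cdot(x-x^*)|\le(\Delta_x+\varepsilon)/8\quad\text{for all }x\qquad\text{(flows)},$$
$$|z_u-z_v|\le(U_\theta(u,v)+\varepsilon)/8\quad\text{for all }u,v\qquad\text{(matroids)}.$$

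For flows, accuracy gives $\Delta_{\hat x}\le\varepsilon/7$ and $0\le\hat\theta\cdot(\hat x-x^*)\le\varepsilon/7$. Therefore
$$|\hat\Delta_x-\Delta_x|\le\Delta_x/8+0.3\varepsilon.\tag4$$
For matroids we need the following analogue.

**Lemma 7.** *If $\hat\theta$ is $\varepsilon$-accurate, then $U_{\hat\theta}+\varepsilon$ and $U_\theta+\varepsilon$ are within a factor 2 on every pair.*

*Proof.* By the exchange bijection, the least gap of an exchange crossing a set $A$ is the difference between the two largest of the numbers $\max\{w\cdot x:x(A)=i\}$. It is infinite if only one $i$ occurs. The value $U_w(u,v)$ is the maximum of this quantity over the sets $A$ separating $u$ from $v$. So $U_w$ does not depend on the choice of optimal base and is continuous in $w$. Whether it is finite does not depend on $w$.

Let $\phi_t=U_{\theta+tz}+\varepsilon$, restricted to the finite pairs. Split $[0,1]$ into finitely many intervals on which an optimal base and the order of its gaps stay fixed. On such an interval, $U_{\theta+tz}(u,v)$ is the gap of a fixed exchange $(e,f)$, and $\phi_t(e,f)\le\phi_t(u,v)$. As long as $\phi_0\le2\phi_t$ on all pairs,
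$$\Big|\frac{d}{dt}\phi_t(u,v)\Big|=|z_e-z_f|\le\frac{\phi_0(e,f)}8\le\frac{\phi_t(u,v)}4.$$
This keeps $\phi_t/\phi_0$ in $[e^{-1/4},e^{1/4}]$. By continuity, the condition persists up to $t=1$. ∎

**Accuracy is maintained.** Vectors of $\mathcal S$ have spanner coefficients in $[-4,4]$. These vectors include $\mathbf 1_u-\mathbf 1_v$ whenever $U_\theta(u,v)<\infty$, by (2). So the initial estimate is accurate with probability at least $1-\delta/2$.

In epoch $k$, Proposition 1 gives a new estimate with error at most $s/100$ on each $Y(s)$ and at most $s_{\max}/100$ on $\mathcal S$. Each of these statements, and each cost bound from Theorem 3, fails with conditional probability at most $\delta_k$. The total is at most $\delta/2$. Assume that nothing fails.

For flows, the new error on $x-x^*$ is at most $(2\hat\Delta_x+\varepsilon)/100+\varepsilon/100$. By (4), this is at most $(\Delta_x+\varepsilon/2)/8$. For matroids, the new error on $\mathbf 1_u-\mathbf 1_v$ is at most $(U_{\hat\theta}(u,v)+\varepsilon)/50$. By Lemma 7, this is at most $(U_\theta(u,v)+\varepsilon/2)/8$. In both cases the new estimate is $\varepsilon/2$-accurate.

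**Stopping.** The test needs the second-best action, which takes $d$ linear optimizations with one coordinate fixed.

For flows, (4) gives $\hat\Delta_{x^*}<\varepsilon$, so only $x^*$ can be returned. For matroids, an exchange of $\hat x$ with estimated gap $g>\varepsilon$ has error at most $(g+\varepsilon)/4<g$ by Lemma 7. Hence all exchanges of a returned base have positive true gap, and that base is $x^*$.

By (4) or Lemma 7, the test succeeds once $\varepsilon<\Delta_{\min}/3$. So there are $O(K)$ epochs.

**Cost of one scale.** Let $\lambda^*$ be the average of nearly optimal distributions for $\rho^*$ and $\gamma^*$. Then $\|x-x^*\|_{\lambda^*}\le2\sqrt{\rho^*}\Delta_x$. A centered Gaussian process satisfies $\mathbb E\max|Z_x|\le\mathbb E|Z_{x_0}|+2\mathbb E\max Z_x$ for any $x_0$, so also
$$\mathbb E\max_{x\ne x^*}|(x-x^*)\cdot g_{\lambda^*}|/\Delta_x=O(\sqrt{\gamma^*+\rho^*}).$$

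*Flows.* Every distribution $\lambda$ on $\mathcal X$ gives a distribution $\lambda'$ on $\mathcal X-\hat x$ with $\|\cdot\|_{\lambda'}\le2\|\cdot\|_\lambda$ on $\operatorname{span}\mathcal S$.

- If $b\ne0$, translate $\lambda$ by $-\hat x$. Some linear functional equals 1 on $\mathcal X$. Subtracting a multiple of it from $a$ makes $a\cdot\hat x=0$ without changing $a$ on $\mathcal S$. The supremum formula for the norm then gives the claim.
- If $b=0$, then $0\in\mathcal X$. Mix $\lambda$ equally with the point mass at $0$, translate, and use $xx^\top\preceq2(x-\hat x)(x-\hat x)^\top+2\hat x\hat x^\top$.

By (4), each member of $Y(3D)$ is a difference of two actions with gaps $\tilde O(s)$. Theorem 2, applied with the distribution obtained from $\lambda^*$, gives $\hat R_s^2\lesssim s^2\rho^*$ and $\hat W_s^2\lesssim s^2(\gamma^*+\rho^*)$. Applied with the uniform distribution on the spanner, it bounds both by $\tilde O(d^3)$.

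*Matroids.* A target pair has $U_\theta\le3s$ by Lemma 7. So every set $A$ separating it is crossed by an exchange $(e,f)$ of $x^*$ with gap at most $3s$. Let $y=x-\mathbb Ex$ with $x\sim\lambda^*$. Bases have equal size, so $y(A)=a\cdot x$, where $a$ is $\mathbf 1_A$ minus a constant vector. By Cauchy–Schwarz,
$$1=(a_e-a_f)^2\le\mathbb E\,y(A)^2\,\|\mathbf 1_e-\mathbf 1_f\|^2_{\lambda^*}\le36\rho^*s^2\,\mathbb E\,y(A)^2.$$
Theorem 3 now bounds $\hat R_s^2$ and $\hat W_s^2$ by $\tilde O(\min\{s^2\rho^*,d^2\})$.

**Total cost.** Each $x-x^*\neq0$ has an entry $\pm1$, and the diagonal of $M(\lambda)$ is at most 1. Hence $\rho^*\ge\Delta_{\min}^{-2}$.

Let $T$ be the expression inside $\tilde O(\cdot)$ in the theorem. An epoch has $O(\log d)$ scales, and its spanner weights sum to $O(\varepsilon^{-2}\log(1/\delta_k))$. Before rounding, it therefore costs
$$\tilde O\big(\min\{T,\ d^3\varepsilon^{-2}\log(K/\delta)\}\big).$$
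The epochs with $\varepsilon\ge d^2\Delta_{\min}$ contribute a geometric sum of $\tilde O(T)$. There are only $O(\log d)$ other epochs. Rounding adds $O(d)$ pulls per epoch. ∎

## Appendix C: Proofs for Section 4

### C.1 Proof of Lemma 1

Choose a center in each part and a shortest undirected route from it to each vertex of the part. An arc of $H'$ and the routes to its two ends form a closed walk of length at most $3/4$. Modulo 2, this walk is a union of cycles of length less than 1, so it avoids $F$. Every cycle of $H'$ is the sum modulo 2 of the walks of its arcs. ∎

### C.2 Proof of Lemma 2

By the minimax theorem, it suffices to fix $q\in\mathcal K_H$ and bound $\varphi=\min_\ell\ell\cdot q$ over $F$-covers $\ell\in[0,1]^H$. Halving $q$, we may assume $2q\in\mathcal K_H$. Every arc of $H$ lies on a dicycle of cost at most $2D$, so $h(F)\ge1$.

**A sparse encoding.** Apply the random partition of Proposition 3 to an optimal cover. Some outcome gives a forest as in Lemma 1 for which $B=H\setminus H'$ has $q(B)=O(\varphi\log d)$. We enlarge $B$ twice.

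First, add the light arcs. By conservation, the flow on a forest arc is at most the flow on the $B$-arcs with an end in the subtree below it. A cell lies below $O(\log d)$ light arcs, so $q(B)$ grows by a factor $O(\log d)$.

Second, whenever two heavy arcs both enter or both leave a cell, add them. Their flow is at most that of the $B$-arcs at the cell, so $q(B)$ at most triples.

Now $q(B)\le g\varphi$ for an integer $g=O(\log^2d)$, and $F\setminus B$ forms disjoint directed paths of cells. Define a linear map $v$ into $\mathbb R^F$ as follows. If $e'$ immediately precedes $e$ on one of these paths, set $v_e(y)=y_e-y_{e'}$. Otherwise set $v_e(y)=y_e$.

The vectors $v(y)$ and $y|_F$ determine each other. Conservation at the cells gives
$$\|v(y)\|_1\le3y(B)\quad\text{for every nonnegative circulation $y$ on $H$}.\tag5$$

For uniform $\chi\in\{\pm1\}^F$, let $z(\chi)$ maximize $\chi\cdot v(z)$ over circulations $z$ on $H$ with $|z|\le q$. Let $\tau$ be the expected maximum.

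**Lower bound on $\tau$.** Write $\chi\cdot v(z)=a\cdot z$, where $a$ is integral. By flow duality, the maximum equals
$$\sum_{e\in H}q_e\,|a_e-\phi(\mathrm{head}\,e)+\phi(\mathrm{tail}\,e)|$$
for an integer potential $\phi$. Let $B_\chi$ be the set of arcs where the absolute value is nonzero. Then $\mathbb E\,q(B_\chi)\le\tau$, and $\chi\cdot v(C)=0$ for every cycle $C$ avoiding $B_\chi$.

Two circulations that agree on $B$ agree on $F$, because no cycle of $H\setminus B$ meets $F$. So the cycles that meet $F$ and have at most $2g$ arcs in $B$ give at most $(2d+1)^{2g}$ vectors $v(C)$. All of these are nonzero, so each is orthogonal to $\chi$ with probability at most $1/2$.

Take $k=O(g\log d)$ independent copies of $\chi$, and let $B'$ be the union of their sets $B_\chi$. By a union bound and Markov's inequality, with positive probability $B'$ meets all these cycles and $q(B')\le2k\tau$. Then $\mathbf 1_{B'}+\mathbf 1_B/(2g)$ is an $F$-cover. Hence $\varphi\le2k\tau+\varphi/2$, that is,
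$$\varphi\le4k\tau.\tag6$$

**Counting restrictions to $F$.** We claim that for each integer $t\ge1$, the 0/1 circulations on $H$ of cost at most $tD$ have at most $e^{At}$ restrictions to $F$, where $A=O(h(F)\log d)$. By Sauer–Shelah, $Y(3D)$ has $N\le(d+1)^{h(F)}$ restrictions.

Decompose such a circulation into dicycles. Those of cost at most $D$ can be grouped into at most $t+1$ members of $Y(2D)$. The others can be cut into at most $2t$ consecutive portions in total, each of cost at most $2D$.

The two ends of a portion lie in the same part. So they have a fixed return path of cost at most $D$. The portion plus its return path is a sum of two members of $Y(3D)$. A portion therefore has at most $4d^2N^2$ possible restrictions. The total is at most $N^{t+1}(4d^2N^2)^{2t}$, which proves the claim.

**Upper bound on $\tau$.** Given $\chi$, draw a 0/1 circulation $y$ with mean $q+z(\chi)\in\mathcal K_H$, and put $\mathbf v=v(y)\in\{0,\pm1\}^F$. Then $\mathbb E\,\chi\cdot\mathbf v=\tau$, and (5) gives $\mathbb E\|\mathbf v\|_2^2\le6g\varphi$.

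For each possible value $w$ of $\mathbf v$, let $t(w)$ be the least integer $t\ge1$ such that $w$ is attained at cost at most $tD$. Then $\mathbb E\,t(\mathbf v)\le2$, and the claim gives $\sum_we^{-(A+1)t(w)}\le1$. For any $\xi>0$, Hoeffding's lemma now gives
$$\mathbb E_\chi\sum_w\exp\big(\xi\,\chi\cdot w-\xi^2\|w\|_2^2/2-(A+1)t(w)\big)\le1.$$
Keep only the term $w=\mathbf v$ and apply Jensen's inequality:
$$\xi\tau\le3\xi^2g\varphi+2(A+1).$$
Take $\xi=1/(24gk)$. By (6), the first term on the right is at most $\xi\tau/2$. Hence $\tau\lesssim h(F)$, and (6) gives $\varphi\lesssim h(F)$. ∎

### C.3 Proof of Lemma 3

Let $\bar p$ be the mean of $\lambda$, which is also the diagonal of $M=M(\lambda)$. Write $R$ and $W$ for the two quantities on $Y(3D)$, and assume that they are finite.

Suppose that $Y(3D)$ realizes all patterns on $S$. Restricting $a$ to $S$ in the definition of the norm shows that $M_{SS}$ is invertible and that $\|y\|_\lambda^2\ge y_S^\top M_{SS}^{-1}y_S$. Also $(M_{SS}^{-1})_{ee}\ge1/\bar p_e$. Averaging over patterns for $R$, and using Proposition 1 for $W$, we get
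$$R^2\ge\frac14\sum_{e\in S}\bar p_e^{-1},\qquad W\ge\frac1{\sqrt{2\pi}}\sum_{e\in S}\bar p_e^{-1/2}.\tag7$$

Let $p^0$ be the average of one dicycle through each arc of $H$, and put $p=(\bar p+p^0)/2$. Then $p\ge1/(2d)$ on $H$. For each of the $O(\log d)$ nonempty sets $F^j=\{e\in H:p_e^{-\alpha}>2^{j-1}\}$ with $j\ge0$, let $\ell^j$ be the cover from Lemma 2.

The lengths $\beta=\sum_j2^j\ell^j$ are feasible for (1), with value $\tilde O(\sum_j2^jh(F^j))$. On $F^j$ we have $\bar p_e^{-\alpha}>2^{j-2}$. So (7) bounds each term by $O(R^2)$ when $\alpha=1$, and by $O(W)$ when $\alpha=1/2$. ∎

### C.4 Proof of Lemma 4

The *level* of a nonempty arc set is the largest $j$ for which it meets $F_j$. A *piece* is a subpath of a track, and its *weight* is the maximum of $p_e^{-\alpha}$ over its arcs.

A *$j$-stretch* is a path that begins and ends with arcs of $F_j$ and whose consecutive $F_j$-arcs are joints of a single forest at level $j$. One arc of $F_j$ also counts. The subpaths between its consecutive $F_j$-arcs are its *$j$-gaps*. Replacing each gap by its connector turns a stretch into a piece.

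**Claim A.** *A path or dicycle $Q$ splits into at most $\Lambda(1+\beta(Q)/\Lambda^j)$ subpaths, each of which is a $j$-stretch or avoids $F_j$.*

Cut $Q$ into $O(1+\beta(Q)\Lambda^{-j}\log d)$ single arcs and short paths, where short means of $\beta$-length at most $\Lambda^j/(4C_0\log d)$.

Consider a short path. The connector of two consecutive $F_j$-arcs on it is no longer than the subpath between them. So the path and all these connectors lie in the ball of radius $\Lambda^j/(4C_0\log d)$ around its first vertex. They therefore lie in the graph $H'$ of one partition.

The $F_j$-arcs of the short path form a route in that forest. Only $O(\log d)$ of them are light, and consecutive heavy ones are joints. Cutting around the light arcs and at the first and last $F_j$-arcs proves the claim, once the constant in $\Lambda$ is large enough.

**Claim B.** *If $Q$ has level at most $j$, then*
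$$Q=\sum\text{pieces}+\sum(\text{gap}-\text{connector}).$$
*The pieces have total weight $\tilde O(\Lambda^j+\beta(Q))$. The gaps are arc-disjoint $i$-gaps in $Q$ with $i\le j$. If $Q$ is a subpath of a $k$-connector with $k>j$, the second sum vanishes.*

Apply Claim A at level $j$, then at level $j-1$ to the subpaths avoiding $F_j$, and so on. Nothing remains after level 0. Let $m_i$ count the subpaths produced at level $i$, with $m_{j+1}=1$. Claim A gives
$$\Lambda^im_i\le\Lambda^{i+1}m_{i+1}+\Lambda\beta(Q).$$
A piece produced at level $i$ avoids $F_{i+1}$, so its weight is less than $\Lambda^{i+1}$. Summing over the $O(\log d)$ levels proves the weight bound.

For the last statement, an $i$-gap in a $k$-connector is a shortest path in $H\setminus F_k$. It lies in the smaller graph $H\setminus F_i$, so it equals its own connector.

**Claim C.** *Let $Q$ be a $k$-gap with connector $Z$. Then $Q-Z=\sum_l(Q_l-Z_l)$ for arc-disjoint subpaths $Q_l$ of $Q$ and arc-disjoint subpaths $Z_l$ of $Z$. Here $\beta(Z_l)\le\beta(Q_l)$, and $Q_l\cup Z_l$ has a level $j_l<k$ with $\Lambda^{j_l}\le2\beta(Q_l)$.*

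We split recursively into pairs of subpaths with common ends, discarding empty pairs. Each pair has $\beta(Z_l)\le\beta(Q_l)$, because $Z$ is shortest in $H\setminus F_k$.

Suppose that a pair has level $j$ and $\Lambda^j>2\beta(Q_l)$. Then no cycle of $Q_l\cup Z_l$ meets $F_j$. An $F_j$-arc of this union is thus a bridge separating the common ends, and it lies on both paths. Cancel it and split the pair there. This process terminates and proves the claim.

**The decomposition.** Split $y$ into dicycles. A dicycle of level $j$ has length at least $\Lambda^j$ by (1). So Claim B gives pieces of total weight $\tilde O(\beta\cdot y)$, together with gap terms.

Apply Claim C to every gap term, and then Claim B to every $Q_l$ and $Z_l$. The $Q_l$ are arc-disjoint in $y$, so this round also gives pieces of total weight $\tilde O(\beta\cdot y)$. Only the $Q_l$ create new gap terms, and a $k$-gap creates only $i$-gaps with $i<k$. The process ends after $O(\log d)$ rounds.

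Each joint's connector is used at most once, since $y$ contains each arc at most once. Connectors of joints in one forest are disjoint. So the sum $\bar z$ of all connectors used has entries $\tilde O(1)$.

The negatively signed pieces sum to at most $\bar z$, and hence the positively signed ones sum to at most $y+\bar z$. Thus each arc lies in $\tilde O(1)$ pieces. Splitting each piece into $O(\log d)$ dyadic intervals completes the proof. ∎

### C.5 Proof of Lemma 5

Scale $\nu$ down by $\tilde O(1)$ and add single arcs, so that its *load* $\sum_\sigma\nu(\sigma)\sigma$ equals $p$. We first convert $\nu$ into a measure $\omega$ on circulations, with the same load.

**Elimination.** Process the vertices in uniformly random order. We maintain that the paths of $\nu$ join distinct unprocessed vertices and that the load of $\nu$ is a circulation. Hence the paths $\sigma$ ending at the current vertex and the paths $\sigma'$ starting there have the same total weight $w$.

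Replace these paths by all pairs $(\sigma,\sigma')$, with weights $\nu(\sigma)\nu(\sigma')/w$. Erasing loops writes $\sigma+\sigma'$ as a possibly empty path plus a circulation with entries in $\{0,1,2\}$. Give the pair's weight to the path in $\nu$ and to the circulation in $\omega$. The combined load is unchanged.

Then use Carathéodory's theorem to reduce $\nu$ to at most $d^2$ paths with the same matrix $M(\nu)$. This preserves $\|\cdot\|_\nu$. It also preserves the load, which is the diagonal of $M(\nu)$. At the end, $\nu$ is empty.

**The norm under $\omega$.** Before a step, let $y=\sum_\sigma\nu(\sigma)f_\sigma\sigma$ be a circulation, represented with least *energy* $\sum_\sigma\nu(\sigma)f_\sigma^2=\|y\|_\nu^2$. By conservation, $f$ has the same weighted mean $\bar f$ on the incoming and on the outgoing paths.

Give the pair $(\sigma,\sigma')$ the coefficient $f_\sigma+f_{\sigma'}-\bar f$. This represents the same vector. The energy of the pairs is
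$$\sum_{\text{in}}\nu(\sigma)f_\sigma^2+\sum_{\text{out}}\nu(\sigma')f_{\sigma'}^2-w\bar f^2.$$
After loop erasure, $y$ is the sum of two circulations. The first is represented by the new $\nu$, with no larger energy than before. The second is represented by the new part of $\omega$, with at most the energy that was incident to the processed vertex. We continue with the first.

When $k$ vertices remain, the expected incident energy is $2/k$ times the total. Summing over the steps, and writing $\nu$ for the initial measure,
$$\mathbb E\|y\|_\omega^2\le O(\log d)\|y\|_\nu^2,\qquad\text{and always}\quad\|y\|_\omega^2\le2d\|y\|_\nu^2.$$

Now let $\omega$ be the average of $\mathrm{poly}(d)$ independent runs. The squared norm is convex in the measure. Apply Chebyshev's inequality to the entries of the runs' quadratic forms in a $\|\cdot\|_\nu$-orthonormal basis of the circulations of finite norm. With probability at least $1/2$, we get $\|y\|_\omega^2\le O(\log d)\|y\|_\nu^2$ for all of them at once. This is an eigenvalue condition, so we can repeat until it holds.

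**Superposition.** Let $\omega$ have $N=\mathrm{poly}(d)$ support points. Take $\lceil N\omega(z)\rceil$ copies of each point $z$. Their sum is at most $3N$ on every arc.

Assign the copies independently and uniformly to $N$ classes. By Chernoff's bound, with probability at least $1/2$ every class sums to at most $L=O(\log d)$ on every arc. Repeat until this holds.

Any signed sum of a class, divided by $L$, then lies in $\mathcal C-\mathcal C=\mathcal S$. Let $\mu$ choose a uniform class and sign it by a uniform row of a Hadamard matrix. The cross terms cancel, so $M(\mu)\succeq M(\omega)/L^2$. ∎

### C.6 Proof of Theorem 2

Let $Y_H$ be the set of members of $Y(s)$ supported on $H$, so that $Y_H\subseteq\mathcal K_H$. A dicycle of cost at most $s$ lies in a round-trip ball of radius $s$, and hence in some $H$. Thus every member of $Y(s)$ is a sum of one member of each $Y_H$.

For $\alpha=1$ and $y\in Y_H$, Lemmas 4 and 5 give
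$$\|y\|_\mu^2\lesssim\sum_\sigma f_\sigma^2/\nu(\sigma)\lesssim V_{H,1}.$$

For $\alpha=1/2$, fix a decomposition $f(y)$ of each $y\in Y_H$. Lemma 5 applies to all sums and differences of these circulations. So Proposition 1 compares the process $\pm y\cdot g_\mu$ with $\pm\sum_\sigma f_\sigma(y)g_\sigma\nu(\sigma)^{-1/2}$, where the $g_\sigma$ are independent standard Gaussians. This gives
$$W(\mu,Y_H)\lesssim\mathbb E\max_\sigma|g_\sigma|\cdot\max_{y\in Y_H}\sum_\sigma|f_\sigma(y)|\,\nu(\sigma)^{-1/2}\lesssim V_{H,1/2}.$$

Take $\hat R$ and $\hat W$ to be the resulting fixed polylogarithmic multiples of $\sum_H\sqrt{V_{H,1}}$ and $\sum_HV_{H,1/2}$. Lemma 3 completes the proof. ∎

## Appendix D: Proofs for Section 5

### D.1 Technical lemmas

Symmetry and submodularity give $\kappa(A\setminus B)+\kappa(B\setminus A)\le\kappa(A)+\kappa(B)$. Together with nonnegativity, they show that the union, intersection, difference and symmetric difference of $A$ and $B$ each have $\kappa$-value at most $\kappa(A)+\kappa(B)$.

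**Lemma 8 (after Razborov 1992).** *Every Boolean combination $A$ of $A_1,\dots,A_k$ has $\kappa(A)\le2\sum_l\kappa(A_l)$.*

*Proof.* Let $Q_l$ be a uniformly random union of atoms of $A_1,\dots,A_l$, and let $Q'_l$ be an independent copy. Then $Q_{l+1}$ is distributed as $(Q_l\cap A_{l+1})\cup(Q'_l\setminus A_{l+1})$. The complement of the second set is distributed as $Q_l\cup A_{l+1}$. Hence
$$\mathbb E\kappa(Q_{l+1})\le\mathbb E\big[\kappa(Q_l\cap A_{l+1})+\kappa(Q_l\cup A_{l+1})\big]\le\mathbb E\kappa(Q_l)+\kappa(A_{l+1}).$$
Finally, $A$ is the symmetric difference of $Q_k$ and $Q_k\triangle A$, which have the same distribution. ∎

**Lemma 9.** *Let $g$ be a finitely supported random vector in $\mathbb R^E$. Let $\phi\in[0,1]^E$ satisfy $|\phi_u-\phi_v|\le\mathbb E|g_u-g_v|$ for all $u,v$. Then for $\zeta\in(0,1)$,*
$$\psi(\phi)\le O\big(\log d\,\log(d/\zeta)\big)\,\mathbb E\psi(g)+\zeta.$$

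*Proof.* Consider the measure on nontrivial sets $\{g>t\}$ induced by the law of $g$ and Lebesgue measure in $t$. The sets separating $u$ and $v$ have mass $\mathbb E|g_u-g_v|$. By (2), the integral of $\kappa$ is $\mathbb E\psi(g)$.

For each $i\ge1$, take a Poisson sample with $3\cdot2^i\log d$ times this intensity. With probability at least $3/4$, it separates all pairs with $|\phi_u-\phi_v|\ge2^{-i}$. With probability at least $1/2$, its total $\kappa$-value is at most $6\cdot2^i\log d\cdot\mathbb E\psi(g)$. Fix a sample with both properties.

Let $\phi^i$ equal the minimum of $\phi$ on each atom of the first $i$ samples, so that $\phi^0$ is constant. Then $0\le\phi-\phi^i\le2^{-i}$. The difference $\phi^i-\phi^{i-1}$ takes values in $[0,2^{1-i}]$ and is constant on these atoms. By (2) and Lemma 8,
$$\psi(\phi^i-\phi^{i-1})=O(\log d)\,\mathbb E\psi(g).$$
Sum up to $i=\lceil\log_2(d/\zeta)\rceil$, and use $\psi(\phi-\phi^i)\le d2^{-i}$ for the remainder. ∎

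**Lemma 10.** *If $Z$ is the set of elements lying in at least two of $B_1,\dots,B_k$, then $\sum_l\kappa(B_l\setminus Z)\le2\sum_l\kappa(B_l)$.*

*Proof.* Repeatedly replace two intersecting sets by their two differences. This gives disjoint sets $B'_l$ with $B'_l\setminus Z=B_l\setminus Z$ and no larger total $\kappa$-value.

Put $Q_0=E\setminus Z$ and $Q_l=Q_{l-1}\cup B'_l$. Submodularity gives $\kappa(B_l\setminus Z)\le\kappa(B'_l)+\kappa(Q_{l-1})-\kappa(Q_l)$. Sum over $l$, and use
$$\kappa(Q_0)=\kappa(Z)\le\psi\Big(\sum_l\mathbf 1_{B_l}\Big)\le\sum_l\kappa(B_l).\qquad∎$$

**Lemma 11.** *Assume (3) with $r\ge d^{-2}$. Let $(A_j)_{j\in\mathcal R}$ be disjoint sets, at least $n/2$ of which separate a listed pair, and write $A_J=\bigcup_{j\in J}A_j$. Let $J_\pi$ contain each index independently with probability $\pi$. Then for some $i\in[I]$,*
$$2^{i/2}\,\mathbb E\kappa(A_{J_{2^{-i}}})=\Omega\big(n\sqrt r/I^{3/2}\big).$$

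*Proof.* Take $y$ from (3), and make it symmetric by a random sign. For a separating set $A_j$, let $b_i$ be the largest number with $\Pr[y(A_j)\ge b_i]\ge2^{-i}$. Then
$$r/2\le\mathbb E\,y(A_j)_+^2\le\sum_{i=2}^{I-1}2^{-i}b_i^2+2^{1-I}d^2.$$
The last term is at most $r/4$. By pigeonhole, there are $\pi=2^{-i}$ with $2\le i<I$ and a set $\mathcal R'$ of at least $n/(2I)$ indices such that
$$\Pr[y(A_j)\ge\bar b]\ge\pi\quad\text{for all }j\in\mathcal R',\qquad\text{where }\bar b=\sqrt{r/(4I\pi)}.$$
Thin these events to get a random set $Q\subseteq\mathcal R'$ that contains each index of $\mathcal R'$ with probability exactly $\pi$. Since $\kappa(A_Q)\ge y(A_Q)$, we have $\mathbb E\kappa(A_Q)\ge\bar b\pi|\mathcal R'|$.

Let $J'_t=J_t\cap\mathcal R'$ be independent of $Q$. By submodularity, both $G(t)=\mathbb E\kappa(A_{J'_t})$ and $t\mapsto\mathbb E\kappa(A_{J'_t\cup Q})$ are concave. They are nonnegative, and $G(0)=0$. Hence
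$$(1-\pi)\,\mathbb E\kappa(A_Q)\le\mathbb E\kappa(A_{J'_\pi\cup Q})\le G(\pi)+\pi(1-\pi)G'(\pi)\le2G(\pi).$$
The middle step bounds the effect of adding $Q$ by the sum of the marginal values of its elements.

Finally, $J'_\pi$ is the symmetric difference of two uniformly distributed subsets of $J_\pi$, each of which has the law of $J_{\pi/2}$. So
$$\mathbb E\kappa(A_{J_{\pi/2}})\ge G(\pi)/2\ge\bar b\pi|\mathcal R'|/8.\qquad∎$$

### D.2 Proof of Lemma 6

Let $\zeta=c_0d^{-4}$ for a small constant $c_0$. There are at most $(n+1)^d$ families of disjoint sets indexed by $\mathcal R$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ the average $\hat{\mathbb E}_i\kappa(A_J)$ is within $\zeta$ of its mean for all families and all $i$. Assume this, and suppose that both programs have value less than $n/8$.

**Duality.** Take multipliers $a_j\in\mathbb R^E$ for the equations of either program. Its value is the minimum of
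$$\sum_j(1-\mathrm{mar}_j)_++\Gamma\sum_i2^{i/2}\,\hat{\mathbb E}_i\,\psi\Big(\sum_{j\in J}\chi_ja_j\Big).\tag8$$
The margin $\mathrm{mar}_j$ is $a_j(u_j)-a_j(v_j)$ for Direct, and $\min_{l\ne j}(a_j(u_j)-a_j(u_l))$ for Link, where an empty minimum is $+\infty$.

Let $(a_j)$ and $(a'_j)$ be minimizers for the two programs. At least $n/2$ indices have both margins at least $1/2$. Call them *good*. For good $j$, define
$$\phi_j(u)=\min\big\{1,\ 1+2(a_j(u)-a_j(u_j)),\ 1+2(a'_j(u)-a'_j(u_j))\big\}_+ .$$
For other $j$, put $\phi_j=0$. A good $\phi_j$ equals 1 at $u_j$, and it vanishes at $v_j$ and at every $u_l$ with $l\ne j$.

**A lower bound.** For $t\in(0,1)$, the sets
$$A_j(t)=\{\phi_j>t\}\setminus\bigcup_{l\ne j}\{\phi_l>t\}$$
are disjoint, and $A_j(t)$ separates $u_j$ from $v_j$ whenever $j$ is good. Lemma 11 gives
$$\sum_i2^{i/2}\int_0^1\hat{\mathbb E}_i\,\kappa(A_J(t))\,dt\ge\Omega\big(n\sqrt r/I^{3/2}\big)-O(\zeta d^2).\tag9$$

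**An upper bound.** For a class $J$, let $\phi_J^{(1)}$ and $\phi_J^{(2)}$ be the pointwise largest and second-largest of the $\phi_j$ with $j\in J$. Missing values are taken to be zero.

Fix a coloring and $t$. Apply Lemma 10 to the sets $B_J=\{\phi_J^{(1)}>t\}$ of its classes. Since $A_J(t)=(B_J\setminus Z)\setminus\{\phi_J^{(2)}>t\}$, integrating over $t$ gives
$$\int_0^1\hat{\mathbb E}_i\,\kappa(A_J(t))\,dt\le\hat{\mathbb E}_i\big[2\psi(\phi_J^{(1)})+\psi(\phi_J^{(2)})\big].$$

For fixed $J$, let $g$ be $4\sum_{j\in J}\chi_ja_j$ or $4\sum_{j\in J}\chi_ja'_j$, each with probability $1/2$, for a uniform row $\chi$. Orthogonality of the columns gives $\mathbb E|\sum_j\chi_jw_j|\ge\max_j|w_j|$ for all reals $w_j$. Hence
$$\mathbb E|g_u-g_v|\ge\max_{j\in J}|\phi_j(u)-\phi_j(v)|.$$
Order statistics are 1-Lipschitz in the maximum norm, so Lemma 9 applies to both $\phi_J^{(1)}$ and $\phi_J^{(2)}$. By (8), the left side of (9) is at most $O(n\log^2d/\Gamma)+O(\zeta d^2)$.

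Since $r\ge d^{-2}$, a small enough $c_0$ makes the terms in $\zeta$ at most half of the main term in (9). Thus both programs can fail only when $\Gamma=O(r^{-1/2}\log^{7/2}d)$. ∎

### D.3 Proof of Theorem 3

**Cost and time.** A pass makes $O(\log d)$ calls. If it ends in case (a), it deletes at least an $\eta^2/256$ fraction of the list. Otherwise Step 3 leaves at most $\lceil(|\mathcal R|+1)/\eta^2\rceil\le m/2$ pairs. So one run of the main loop has $\tilde O(1)$ passes, of which $O(\log d)$ reach Step 3. There are $O(\log d)$ runs.

Apply Lemma 6 to each call, with failure probability $\delta/\mathrm{poly}(d)$. The total cost before scaling is then $\tilde O(1/r)$.

For any colorings, Direct has value $n$ once $\Gamma\ge2n$. To see this, set the variables with $i>1$ to zero and take $y_{1,J,\chi}=\sqrt2\,\Gamma^{-1}\sum_{j\in J}\chi_j(\mathbf 1_{u_j}-\mathbf 1_{v_j})$. So the search over $\Gamma$ always takes $O(\log d)$ steps. The programs have polynomially many variables, and linear optimization over $\mathcal S$ is greedy. The expected running time is therefore polynomial.

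**Norms.** Measure all norms in the accumulated design. Each use of Proposition 2 multiplies the total weight by $1+O(\eta)$, so the total weight stays $O(1)$ throughout a run. For a list with weights $c_j$, put
$$\mathcal E=\Big(\sum_jc_j\|\mathbf 1_{u_j}-\mathbf 1_{v_j}\|^2\Big)^{1/2},$$
and let $\mathcal E'$ be its value after the next pass.

In case (a), the deleted pairs have norm at most 1, so $\mathcal E\le\mathcal E'+O(1)$.

Otherwise, each vector differs from its proxy by a vector of norm $O(\log d)$. Indeed, an elimination uses convex combinations and adds at most 2 to the error of each endpoint. By Proposition 2, reweighting does not decrease the weighted sum of squared norms of the proxies. Two triangle inequalities give $\mathcal E\le\mathcal E'+O(\log d)$.

The final list is empty, so the initial value of $\mathcal E$ is $\tilde O(1)$. By Markov's inequality, at least half of the pairs have norm $\tilde O(1)$. After all runs, every pair does. The last scaling therefore costs only a factor $\tilde O(1)$. Since we may assume $r\ge d^{-2}$, the theorem follows. ∎
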